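# Robust Metric Inequalities via a Dual Norm: A Short Proof for Γ-Robust Network Loading with Static Routing

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we revisit the Γ-robust network loading problem on an undirected graph with static routing and splittable flows. Claßen, Koster, Kutschka, and Tahiri showed that, for a feasible instance, every valid inequality in the capacity space is dominated by a robust metric inequality with the same right hand side. This holds for continuous and for integer capacities, so these inequalities and nonnegativity describe both polyhedra. We give a simpler proof. The worst-case load of an edge is a norm of the vector of commodity flows on it. Hence, one separation argument yields a capacity formulation whose coefficients are distances in the dual norm, and therefore metric from the outset. The triangle inequality replaces the exchange arguments on flows or dual solutions used in earlier proofs.

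**Keywords:** metric inequalities, network loading, robust optimization, dual norm

## 1 Introduction

Planning a communication or transport network requires deciding how much capacity each link receives. In the *Network Loading Problem* (NLP), capacity is bought in integer units, and the aim is to carry given point-to-point demands at minimum cost. By results of Iri [7] and of Onaga and Kakusho [11], the flow variables can be eliminated from this problem in favor of the *metric inequalities*. Avella et al. [2] proved that metric left hand sides also suffice for the convex hull of the integer solutions.

Since demands are rarely known in advance, robust variants have received much attention. Koster et al. [8] studied the Γ-model of Bertsimas and Sim [3] with static routing, where one routing serves all scenarios. Mattia [9] treated metric inequalities for dynamic routing, and Mattia and Poss [10] compared several routing schemes. For the static Γ-robust problem, Claßen et al. [5] introduced the *robust metric inequalities* (RMIs). Their main result is that RMIs dominate all valid inequalities and thus, with nonnegativity, describe the problem in the capacity space.

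The known derivations have two stages. First, duality gives inequalities with arbitrary edge lengths. Second, an exchange argument turns the lengths into a metric. In [5], this argument shifts three families of LP variables from an edge to a shorter path and verifies the constraints again. The integer case is then deduced by a further duality argument or by Chvátal-Gomory derivations. The shortest alternative we know, suggested in [5] for the integer case, is to adapt [2, 9]: move the capacity and the flow of a long edge to a shorter path, check the robust capacity constraints for the new routing, and repeat.

**Our contribution** We show that the first stage can be made to produce metrics directly. For static routing and splittable flows, the capacity formulation then needs no second stage (Lemma 3.1). The two domination theorems of [5], Theorems 3.2 and 3.4 there, follow together in a few lines (Theorem 3.2). No flow is rerouted, no dual solution is modified, and there is no induction over the edges.

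Two ingredients are borrowed. Moving capacity to shortest paths is the idea of Avella et al. [2]. We keep it, but certify feasibility by the triangle inequality instead of a new routing. The duality between vector-valued flows and node potentials is standard in optimal transport [4] and in convex network flows [6]. Potentials also occur in the separation LP of [5], alongside separate length variables that are made metric afterwards. To our knowledge, the new step is to read the robust load as a norm and to take the lengths from its dual.

The paper is structured as follows. Section 2 fixes the notation and recalls the classical case. Section 3 contains the proof. In Section 4, we match our right hand sides with those of [5] and give an example. Section 5 concludes.

## 2 The Network Loading Problem

We are given a simple undirected graph $G=(V,E)$ and a finite set $K$ of commodities. Commodity $k$ has distinct end nodes $s^k,t^k$, and $P^k$ is the set of simple paths joining them. Throughout, we assume $P^k\neq\emptyset$ for all $k$, as otherwise the instance is infeasible.

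A *routing* $f$ consists of numbers $f^k(p)\ge0$ with $\sum_{p\in P^k}f^k(p)=1$ for each $k$. We write
$$f_e^k:=\sum_{p\in P^k:\,e\in p}f^k(p),\qquad f_e:=(f_e^k)_{k\in K}\in[0,1]^K .$$
For demands $d\in\mathbb R_+^K$, the NLP asks for a cheapest $x\in\mathbb Z_+^E$ such that some routing satisfies $d\cdot f_e\le x_e$ on all edges.

We also use the usual edge-flow formulation. Orient the edges arbitrarily. For $\varphi=(\varphi_e)_{e\in E}$ with $\varphi_e\in\mathbb R^K$, let $(\partial\varphi)_v\in\mathbb R^K$ be the inflow minus the outflow at node $v$. Let $\sigma_v^k$ be $1$ for $v=t^k$, $-1$ for $v=s^k$, and $0$ otherwise. The two formulations are related as follows.

- The net flow $\varphi$ of a routing $f$ satisfies $\partial\varphi=\sigma$ and $|\varphi_e^k|\le f_e^k$.
- If $\partial\varphi=\sigma$, then some routing satisfies $f_e^k\le|\varphi_e^k|$.

The second statement is the flow decomposition theorem [1]: a nonnegative $s$-$t$ flow of value one in a digraph is a sum of flows on simple $s$-$t$ paths, of total value one, and flows on cycles. For each $k$, apply it with the edges directed by the sign of $\varphi^k_e$, and discard the cycles.

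**Classical metric inequalities** For a length function $\ell:E\to\mathbb R_+$, let $\ell(p):=\sum_{e\in p}\ell(e)$, and let $\ell(u,v)$ be the shortest path distance. We call $\ell$ a *metric*, and write $\ell\in\mathrm{Met}(G)$, if $\ell(uv)\le\ell(p)$ for every edge $uv$ and every $u$-$v$ path $p$. For any length function $\ell$,
$$\ell_M(uv):=\ell(u,v)\qquad\forall\, uv\in E$$
defines a metric with $\ell_M\le\ell$. The classical result is stated for comparison only.

**Theorem 2.1** (Iri [7], Onaga and Kakusho [11]). *Capacities $x\in\mathbb R_+^E$ admit a routing of the demands $d$ if and only if $\mu x\ge\sum_{k}d^k\mu(s^k,t^k)$ for all $\mu\in\mathrm{Met}(G)$.*

## 3 The Γ-Robust Network Loading Problem

Now commodity $k$ has a nominal demand $\bar d^k\ge0$ and a maximum deviation $\hat d^k\ge0$. At most $\Gamma\in\mathbb Z_+$ commodities deviate at the same time. Under a routing $f$, the worst-case load of edge $e$ is $N(f_e)$, where
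$$N(w):=\sum_{k\in K}\bar d^k|w^k|+\max_{S\subseteq K,\,|S|\le\Gamma}\ \sum_{k\in S}\hat d^k|w^k|\qquad\forall\, w\in\mathbb R^K. \tag{1}$$
The two sets to be described are
$$Q_\Gamma:=\{x\in\mathbb R_+^E:\text{ some routing } f \text{ has } N(f_e)\le x_e\ \ \forall e\in E\},\qquad P_\Gamma:=\operatorname{conv}(Q_\Gamma\cap\mathbb Z^E).$$
Both are nonempty polyhedra, closed under adding nonnegative vectors. Indeed, $Q_\Gamma$ is a projection of a polyhedron, and $P_\Gamma=\operatorname{conv}(F)+\mathbb R_+^E$ for the finite set $F$ of rounded load vectors $(\lceil N(f_e)\rceil)_{e\in E}$.

A commodity with $\bar d^k=\Gamma\hat d^k=0$ causes no load, so deleting it changes neither set. After all such commodities are deleted, $N$ is a norm on $\mathbb R^K$. Its dual norm is
$$\|z\|:=\max\{z\cdot w: N(w)\le1\}.$$
For node potentials $\beta:V\to\mathbb R^K$, define
$$\ell_\beta(uv):=\|\beta_v-\beta_u\|\qquad\forall\, uv\in E .$$
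By the triangle inequality, **every $\ell_\beta$ is a metric**. These metrics already give a capacity formulation.

**Lemma 3.1.** *A vector $x\in\mathbb R_+^E$ lies in $Q_\Gamma$ if and only if*
$$\sum_{e\in E}\ell_\beta(e)\,x_e\ \ge\ \sum_{k\in K}\big(\beta^k_{t^k}-\beta^k_{s^k}\big)\qquad\forall\,\beta:V\to\mathbb R^K. \tag{2}$$

*Proof.* The value $N(w)$ is a nondecreasing function of the numbers $|w^k|$. So, by the edge-flow formulation, $x\in Q_\Gamma$ if and only if $\sigma$ lies in the nonempty compact convex set
$$C(x):=\{\partial\varphi: N(\varphi_e)\le x_e\ \ \forall e\in E\}.$$
By the separating hyperplane theorem, this holds if and only if $\max_{\tau\in C(x)}\langle\beta,\tau\rangle\ge\langle\beta,\sigma\rangle$ for all $\beta$, where $\langle\beta,\tau\rangle:=\sum_v\beta_v\cdot\tau_v$. Here $\langle\beta,\sigma\rangle$ is the right hand side of (2). With each edge $uv$ oriented from $u$ to $v$, we have
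$$\langle\beta,\partial\varphi\rangle=\sum_{uv\in E}(\beta_v-\beta_u)\cdot\varphi_{uv}.$$
Maximizing each term over $N(\varphi_{uv})\le x_{uv}$ gives the left hand side of (2). ∎

The main theorem now follows for continuous and integer capacities at once.

**Theorem 3.2** (cf. [5, Theorems 3.2 and 3.4]). *Let $R\in\{Q_\Gamma,P_\Gamma\}$, and let $\ell x\ge b$ be any valid inequality for $R$. Then $\ell\ge0$, and the metric $\ell_M\le\ell$ gives a valid inequality $\ell_Mx\ge b$ for $R$.*

*Proof.* We have $\ell\ge0$ because $R$ is nonempty and closed under adding nonnegative vectors. For each edge $e$, let $p_e$ be an $\ell$-shortest path between its ends, with incidence vector $\chi^{p_e}$. Take $x\in Q_\Gamma$, integer if $R=P_\Gamma$, and set
$$y:=\sum_{e\in E}x_e\,\chi^{p_e}\ \ge 0.$$
Every metric $\mu$ satisfies $\mu y=\sum_e x_e\,\mu(p_e)\ge\mu x$. Hence $y$ inherits all inequalities (2) from $x$, so $y\in Q_\Gamma$. Moreover, $y$ is integer if $x$ is. Thus $y\in R$, and
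$$\ell_Mx=\sum_{e\in E}x_e\,\ell(p_e)=\ell y\ge b .$$
The points $x$ considered have convex hull $R$, which proves the claim. ∎

For a length function $\ell$, let
$$b_\ell:=\min\{\ell x:x\in Q_\Gamma\},\qquad \rho_\ell:=\min\{\ell x:x\in P_\Gamma\}.$$
For a metric $\mu$, the inequality $\mu x\ge b_\mu$ is an *RMI*, and $\mu x\ge\rho_\mu$ is a *tight RMI*.

**Corollary 3.3** (cf. [5, Corollaries 3.3 and 3.6]). *Every length function $\ell$ satisfies $b_{\ell_M}=b_\ell$ and $\rho_{\ell_M}=\rho_\ell$. Furthermore,*
$$Q_\Gamma=\{x\in\mathbb R_+^E:\mu x\ge b_\mu\ \ \forall\mu\in\mathrm{Met}(G)\},$$
$$P_\Gamma=\{x\in\mathbb R_+^E:\mu x\ge\rho_\mu\ \ \forall\mu\in\mathrm{Met}(G)\}.$$

*Proof.* Theorem 3.2 gives $b_{\ell_M}\ge b_\ell$ and $\rho_{\ell_M}\ge\rho_\ell$. The reverse inequalities follow from $\ell_M\le\ell$ and $x\ge0$. Each polyhedron is the solution set of its valid inequalities. By Theorem 3.2, each of those is implied by $x\ge0$ and the RMI, respectively the tight RMI, for $\ell_M$. ∎

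This completes the proof of the main result. We add two remarks.

First, the separation argument takes the place of the Farkas step by which [5] obtains its capacity formulation, so it is not an extra ingredient. If only Theorem 3.2 is wanted, it can be dropped, as in the approach of [2]. We have $C(x)=\sum_e x_eB_e$, where $B_e$ is the convex set of all $\partial\varphi$ with $\varphi$ supported on $e$ and $N(\varphi_e)\le1$. Sending a vector across $e$ or along $p_e$ gives the same $\partial\varphi$. Hence $B_e\subseteq\sum_{g\in p_e}B_g$, and so $C(x)\subseteq C(y)$.

Second, the special form of (1) played no role in Lemma 3.1 and Theorem 3.2. Their proofs apply unchanged to static splittable routing with any nonempty compact set $D\subseteq\mathbb R_+^K$ of demand vectors. One takes $N(w):=\max_{d\in D}\sum_k d^k|w^k|$ after deleting the commodities whose demand is always zero.

## 4 Right Hand Sides

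In [5], the number $b_\ell$ is introduced as the value of a linear program. We verify that this is the number used above, so that Corollary 3.3 concerns exactly the inequalities of [5]. The computation is the standard one from [3, 5] and is not needed in Section 3.

**Lemma 4.1** (cf. [5, Lemma 3.1]). *For every length function $\ell$, the number $b_\ell$ is the optimal value of*
$$
\begin{aligned}
\max\ &\sum_{k\in K}b^k\\
\text{s.t. }\ &b^k-\hat d^k\sum_{e\in p}m^k(e)\le\bar d^k\ell(p)&&\forall k\in K,\ p\in P^k\\
&\sum_{k\in K}m^k(e)\le\Gamma\ell(e)&&\forall e\in E\\
&m^k(e)\le\ell(e)&&\forall k\in K,\ e\in E\\
&b^k,\ m^k(e)\ge0&&\forall k\in K,\ e\in E.
\end{aligned}\tag{3}
$$

*Proof.* By definition, $b_\ell$ is the minimum of $\sum_e\ell(e)N(f_e)$ over all routings. For $a\in\mathbb R_+^K$, the maximum of $\sum_{k\in S}a^k$ over $|S|\le\Gamma$ equals
$$\max\Big\{a\cdot\theta:\ \theta\in[0,1]^K,\ \sum_k\theta^k\le\Gamma\Big\}=\min\Big\{\Gamma\pi+\sum_k\eta^k:\ \pi+\eta^k\ge a^k\ \forall k,\ \ \pi,\eta\ge0\Big\}$$
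by LP duality. Since $\ell\ge0$, it follows that $b_\ell$ is the minimum of
$$\sum_{e\in E}\ell(e)\Big(\sum_k\bar d^kf^k_e+\Gamma\pi_e+\sum_k\eta_e^k\Big)$$
subject to $\sum_{p\in P^k}f^k(p)\ge1$, $\ \pi_e+\eta_e^k-\hat d^kf_e^k\ge0$, and $f,\pi,\eta\ge0$. Relaxing the routing equations to inequalities is harmless, as excess flow can be scaled down. Assign multipliers $b^k$ and $m^k(e)$ to the two families of constraints. The dual is (3), whose first three families of constraints belong to $f^k(p)$, $\pi_e$, and $\eta_e^k$. ∎

To illustrate (2), consider the triangle from [5]. It has commodities $12,13,23$, nominal demands $\bar d=(2,2,2)$, deviations $\hat d=(1,4,2)$, and $\Gamma=1$. Choose
$$\beta_1=(0,0,2),\qquad\beta_2=(\tfrac52,4,0),\qquad\beta_3=(2,6,4).$$
On the edges $12$, $13$, and $23$, the absolute differences are $(\tfrac52,4,2)$, $(2,6,2)$, and $(\tfrac12,2,4)$. Each is bounded componentwise by a convex combination of the scenarios $(3,2,2)$, $(2,6,2)$, and $(2,2,4)$, and thus has dual norm at most one. So (2) implies
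$$x_{12}+x_{13}+x_{23}\ge\tfrac52+6+4=\tfrac{25}2 .$$
Rounding gives the inequality $x_{12}+x_{13}+x_{23}\ge13$ listed in [5] for $P_\Gamma$.

## 5 Conclusions

In this paper, we have reproved the domination theorems and the complete descriptions of [5] for the Γ-robust NLP with static routing and splittable flows. Once the robust load is viewed as a norm, the duality step yields metric coefficients by itself. The continuous and the integer case then share one short argument, in which the capacity shift of Avella et al. is justified by the triangle inequality alone.
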